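\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\intercal}
\newcommand{\x}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Canceling the Bias of Random Reshuffling with a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed random reshuffling (D-RR) makes two systematic errors of the order of the stepsize: one from sampling without replacement and one from inexact averaging. We show that they have opposite signs and can be made to cancel. If the agents occasionally exchange samples, cancellation is governed by one scalar equation that does not involve the cost functions, and this equation can be solved on every connected graph. For costs with Lipschitz Hessians, the rate after $T$ epochs then improves from $\cO(1/T^2)$ to $\cO(1/T^3)$ in the strongly convex case, and from $\cO(1/T^{2/3})$ to $\cO(1/T^{3/4})$ in the nonconvex case. Centralized random reshuffling attains neither rate, so suitably slow gossip converges at a higher order than exact averaging. With $N$ samples in total, the leading strongly convex term is $\cO(1/(NT^3))$, which we prove optimal for D-RR. It drops to $\cO(1/(N^2T^3))$ if each pass is followed by its reverse. For D-RR some exchange is necessary, and when the local datasets are large enough, one swap between two neighbors per epoch in the whole network suffices for the improved exponents.
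\end{abstract}

\section{Introduction}

We study a network of $n\ge2$ agents that hold $m\ge2$ samples each and want to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^p} f(x):=\frac1N\sum_{a=1}^N f_a(x),\qquad N:=nm,
\end{equation}
where $f_a$ is the cost of sample $a$. In the distributed random reshuffling (D-RR) method of Huang, Li, Milzarek, Pu, and Qiu \cite{drr}, each agent passes through its samples in a fresh random order and averages its iterate with those of its neighbors after each gradient step. They prove that after $T$ epochs the squared error is $\cO(1/T^2)$ for strongly convex costs and the squared gradient norm is $\cO(1/T^{2/3})$ for nonconvex costs. These are the exponents of centralized random reshuffling (RR).

The exponents agree for a specific reason. D-RR combines RR with distributed gradient descent \cite{nedic}, and each of these methods has a bias proportional to the stepsize. The analysis in \cite{drr} bounds the two errors separately and adds the bounds. This suggests a question: \emph{Must the two biases add up, or can the network cancel the bias of reshuffling and make D-RR faster than centralized RR?}

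We show that it can. Each agent still stores one iterate and performs only gradient steps and convex combinations. What is needed is to let samples move occasionally and to slow the averaging by the right amount.

\subsection{Related Work}

The dependence of the rates in \cite{drr} on $m$ and on the spectral gap was improved in \cite{gtrr}, which also combines RR with gradient tracking and exact diffusion. Tight bounds for minibatch and local RR with a server appear in \cite{yun}. These results have the same exponents in $T$ as RR on one machine \cite{mish}.

On one machine, more smoothness does not change the exponent $2$. With a Lipschitz Hessian, RR has error $\tilde\cO(1/(NT)^2+1/(NT^3))$ \cite{li}, which matches the constant-stepsize lower bound for quadratics \cite{safran}. Changing the order does not help either. With a constant stepsize, the exponent $2$ is optimal over all sequences of permutations, even for quadratics \cite{flipflop}, and the sharp lower bound is $\Omega(1/(NT)^2)$ \cite{cha}. The mirrored order that we use is the FlipFlop scheme of \cite{flipflop}.

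Each of the two biases is known separately. The bias of RR was computed in \cite{gurbu} and interpreted as a penalty on the gradient variance in \cite{smith,ben}. Local steps are known to affect the alignment of the clients' gradients \cite{dandi}, and the first-order bias of distributed gradient descent is computed in \cite{versini}. Known remedies add something to the method: an estimate of the bias \cite{gurbu}, extrapolation between two runs \cite{versini,emm}, extragradient steps with an anchor, which give $\tilde\cO(1/(NT^4))$ \cite{chae}, or variance reduction, which gives a linear rate \cite{avrg}. Our results concern methods with none of these additions. Moving samples between workers is common in cluster training \cite{meng,nguyen}, where global reshuffling serves as the reference. To our knowledge, it has not been observed that the two biases can cancel. Table~\ref{tab} compares the rates.

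\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & Strongly convex & Nonconvex\\ \midrule
D-RR and variants \cite{drr,gtrr} & $\cO(1/(mT^2))$ & $\cO(T^{-2/3})$\\
RR, Lipschitz Hessian \cite{li,safran,mish} & $\tilde\Theta(1/(NT)^2+1/(NT^3))$ & $\cO(T^{-2/3})$\\
Any permutations, one machine \cite{cha} & $\Omega(1/(NT)^2)$ & --\\
Balanced D-RR, plain order & $\Theta(1/(NT^3))$ & $\cO(T^{-3/4})$\\
Balanced D-RR, mirrored order & $\cO(1/(N^2T^3))$ & $\cO(T^{-3/4})$\\ \bottomrule
\end{tabular}
\caption{Leading terms of the rates. The last column shows only the dependence on $T$. The last two rows are new and require Lipschitz Hessians and sample exchange.}
\label{tab}
\end{table}

\subsection{Main Contributions}

We first compute the bias of D-RR exactly to first order (Lemma~\ref{lem:mean} and Theorem~\ref{thm:sc}). Shuffling penalizes the gradient variance within agents, while gossip rewards gradient disagreement between agents. Once samples move, both effects become multiples of the same function. Their net coefficient $\beta$ does not depend on the costs, and it can be set to zero on every connected graph (Theorem~\ref{thm:exist}).

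When $\beta=0$, the strongly convex rate is $\cO(1/T^3)$, with the dependence on $N$ shown in Table~\ref{tab} (Theorem~\ref{thm:explicit}). The nonconvex rate is $\cO(1/T^{3/4})$, and no bound on gradients or variances is assumed (Theorem~\ref{thm:nc}).

Finally, we prove lower bounds (Theorem~\ref{thm:lower}). With fixed local data, with a global reshuffle in every epoch, or with centralized RR, the old exponents cannot be improved. No network or exchange rule lets D-RR with the plain order beat $1/(NT^3)$, and the Hessian assumption cannot be dropped.

\subsection{Notation}

Agent $i$ holds $x_{i,t}^\ell$ at inner step $\ell$ of epoch $t$. These vectors are the rows of $\x_t^\ell\in\R^{n\times p}$, their average is $\bar x_t^\ell$, and $\bar x_t:=\bar x_t^0$. Let $J:=\1\1^\T/n$ and
\[
\sigma^2(x):=\frac1N\sum_{a}\norm{\nabla f_a(x)-\nabla f(x)}^2 .
\]
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{A}_F$ for the Frobenius norm, $\norm{A}_\infty$ for the largest absolute row sum, and $|A|_1$ for the sum of the absolute values of all entries. The letter $c$ denotes positive absolute constants that may change from line to line.

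\subsection{Organization}

Section~\ref{sec:alg} describes the method and the balance equation. Sections~\ref{sec:sc} and \ref{sec:nc} treat strongly convex and nonconvex costs, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{A Balanced Distributed Random Reshuffling Algorithm}\label{sec:alg}

\begin{assumption}\label{as:W}
The mixing matrix $W$ is symmetric, entrywise nonnegative, and positive semidefinite, with $W\1=\1$. Its positive off-diagonal entries are the edges of a connected graph.
\end{assumption}

Semidefiniteness can be arranged by replacing $W$ with $(I+W)/2$. Denote the eigenvalues by $1=\rho_1>\rho_2\ge\dots\ge\rho_n\ge0$, and let $\rho_w:=\rho_2$. For $\gamma\in(0,1]$, the lazy matrix $W_\gamma:=I-\gamma(I-W)$ has eigenvalues $\lambda_j:=1-\gamma(1-\rho_j)$.

\subsection{Algorithm}

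Between epochs, an exchange takes place with probability $q$. We consider two rules.
\begin{itemize}
\item \emph{Swap.} One agent $i$ is drawn uniformly, and $j$ is drawn with probability $w_{ij}$. If $j\neq i$, these two agents trade one uniformly chosen sample each.
\item \emph{Redraw.} The partition of the samples among the agents is redrawn uniformly.
\end{itemize}
The holder of a given sample is then a Markov chain with transition matrix $P=I-\frac{2q}{N}(I-W)$ or $P=(1-q)I+qJ$, respectively. This matrix has the same eigenvectors as $W$. For $j\ge2$ its eigenvalues are $\theta_j=1-2q(1-\rho_j)/N$ or $\theta_j=1-q$, respectively.

An epoch has $M$ steps. In the \emph{plain} order, $M=m$. In the \emph{mirrored} order, $M=2m$ and the pass is followed by its reverse. In both cases step $\ell$ uses position $\phi(\ell):=\min\{\ell,2m-1-\ell\}$. There are $r$ communication rounds per epoch, where $h:=M/r$ is an integer dividing $m$.

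\begin{algorithm}[ht]
\caption{D-RR with lazy gossip and sample exchange}\label{alg}
\begin{algorithmic}[1]
\Require A common initial point $x_0$, parameters $r,\gamma,q$, and stepsizes $\alpha_t=\eta_t/M$.
\For{$t=0,1,\dots,T-1$}
\State If $t\ge1$, perform an exchange with probability $q$.
\State Each agent $i$ independently lists its samples in a uniformly random order $\omega_t(i,0),\dots,\omega_t(i,m-1)$.
\For{$\ell=0,\dots,M-1$}
\State Let $\nabla F_t^\ell$ have rows $\nabla f_{\omega_t(i,\phi(\ell))}(x_{i,t}^\ell)^\T$. Let $W^{(\ell)}=W_\gamma$ if $h$ divides $\ell+1$, and $W^{(\ell)}=I$ otherwise.
\State $\x_t^{\ell+1}=W^{(\ell)}(\x_t^\ell-\alpha_t\nabla F_t^\ell)$.
\EndFor
\State $\x_{t+1}^0=\x_t^M$.
\EndFor
\end{algorithmic}
\end{algorithm}

The plain order with $r=m$, $\gamma=1$, and $q=0$ is the method of \cite{drr}.

\begin{definition}[Imbalance]
Let $v:=\frac{M-1}{2M}$ and $\Lambda_j:=\frac1r\sum_{k=0}^{r-1}\lambda_j^k$. Let $\psi_0:=0$ for the plain order and $\psi_0:=\frac1{2r}\sum_{k=0}^{r/2-1}\tr W_\gamma^{2k+1}$ for the mirrored order. The imbalance is
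\begin{equation}\label{eq:beta}
\beta:=v-\psi_0-\sum_{j=2}^n\frac{\theta_j\lambda_j\Lambda_j^2}{1-\theta_j\lambda_j^r}.
\end{equation}
Algorithm~\ref{alg} is \emph{balanced} if $q>0$ and $\beta=0$.
\end{definition}

\begin{remark}
For intuition, trace an iterate backward in time along a random walk driven by the mixing matrices, and record the samples that the walk meets. Reshuffling makes repetitions rarer than under independent sampling. A slow network makes them more frequent, because the walk meets the same local dataset in consecutive epochs. The equation $\beta=0$ says that these effects offset each other. The network as a whole still uses all samples equally often in every epoch, so the low noise of RR is retained.
\end{remark}

\begin{theorem}\label{thm:exist}
Let Assumption~\ref{as:W} hold.
\begin{enumerate}[label=(\alph*)]
\item Use the swap rule with $q\in(0,1]$ or the redraw rule with $q\in(0,1/2]$. Suppose that
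\begin{equation}\label{eq:r}
r\ge\frac{2\sqrt n}{1-\rho_w}\ \text{ (plain order)},\qquad r\ge\frac{4n}{1-\rho_w}\ \text{ (mirrored order)}.
\end{equation}
Then exactly one $\gamma\in(0,1)$ gives $\beta=0$.
\item Use the plain order and the redraw rule, with any $m\ge2$, any divisor $r$ of $m$, and $\gamma=1/(2r)$. Then exactly one $q\in(0,1)$ gives $\beta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma$ be the sum in \eqref{eq:beta}, and note that $1/4\le v<1/2$.

(a) Here $\theta_j\in[1/2,1)$, and $\beta$ is continuous and strictly increasing in $\gamma$. As $\gamma\to0$, we have $\Sigma\to\sum_{j\ge2}\theta_j/(1-\theta_j)\ge1$, so $\beta<0$. At $\gamma=1$, each term of $\Sigma$ is at most $\Lambda_j^2/(1-\lambda_j^r)\le(r(1-\rho_w))^{-2}$. For the plain order this gives $\Sigma<1/4$, so $\beta>0$. For the mirrored order, $v\ge3/8$, $\Sigma\le1/64$, and $\psi_0\le\frac14+\frac{n-1}{4r(1-\rho_w)}\le\frac5{16}$, so again $\beta>0$.

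(b) The AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\lambda_j\Lambda_j^2\ge\lambda_j^r .
\end{equation}
Since $\lambda_j^r\ge1-r\gamma=1/2$, we have $\Sigma\ge1$ at $q=0$. Moreover, $\Sigma$ decreases continuously and strictly to $0$ at $q=1$.
\end{proof}

The root can be found by bisection before any data are seen. The thresholds in \eqref{eq:r} do not involve $m$, so for large local datasets most of the $m$ consensus steps of D-RR may be skipped.

\subsection{Roadmap: Strongly-Convex Case}

\begin{assumption}\label{as:sc}
Every $f_a$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:H}
Every $f_a$ has an $L_H$-Lipschitz Hessian.
\end{assumption}

Assumption~\ref{as:H} is not made in \cite{drr}, but it holds for both logistic regression problems tested there. The analysis has three steps.
\begin{enumerate}[label=(\roman*)]
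\item We expand one epoch to second order. All randomness in the second-order coefficient is collected in a matrix $Q_t$ that does not depend on the costs (Lemma~\ref{lem:exp}).
\item We compute the stationary mean of $Q_t$ (Lemma~\ref{lem:mean}).
\item We turn the fluctuations of $Q_t$ into martingale differences (Lemma~\ref{lem:z}) and bound their variance (Lemma~\ref{lem:V}).
\end{enumerate}

\subsection{Roadmap: Nonconvex Case}

\begin{assumption}\label{as:nc}
Every $f_a$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}

Under this assumption the gradients are bounded on sublevel sets of $f$. We apply the same expansion until the average iterate leaves such a set (Lemma~\ref{lem:desc}), and then show that it is unlikely to leave.

\section{Convergence Analysis: Strongly-Convex Case}\label{sec:sc}

In the strongly convex case we use the stepsizes
\begin{equation}\label{eq:step}
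\eta_t=\frac{3}{\mu(t+K)},\qquad K:=\frac{3L}{\mu}.
\end{equation}

\subsection{Supporting Lemmas}

This subsection does not use convexity. We suppose that Assumptions~\ref{as:W} and \ref{as:H} hold, that the gradients are $L$-Lipschitz, and that $\eta_t$ is either given by \eqref{eq:step} or a constant not exceeding $1/L$.

For $0\le k,\ell<M$, set
\[
\Phi^0_{\ell k}:=\begin{cases}W_\gamma^{\lfloor \ell/h\rfloor-\lfloor k/h\rfloor},&k<\ell,\\0,&k\ge\ell,\end{cases}
\qquad
\Phi^d_{\ell k}:=W_\gamma^{dr+\lfloor \ell/h\rfloor-\lfloor k/h\rfloor}-J\quad(d\ge1).
\]
Then $0\preceq\Phi^d_{\ell k}\preceq I$ and $\norm{\Phi^d_{\ell k}}_\infty\le\delta_d$, where $\delta_0:=1$ and $\delta_d:=\min\{2,\sqrt n\,\lambda_2^{(d-1)r}\}$ for $d\geq1$. Summing the geometric progressions shows that, for $d\ge1$,
\begin{equation}\label{eq:eig}
\frac1{M^2}\sum_{\ell,k}\Phi^d_{\ell k}\ \text{ has eigenvalues $0$ and }\ \lambda_j^{(d-1)r+1}\Lambda_j^2,\quad j\ge2,
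\end{equation}
on the corresponding eigenvectors of $W$. Let $S_t^\ell\in\{0,1\}^{n\times N}$ have its ones at the entries $(i,\omega_t(i,\phi(\ell)))$. Define
\[
Q_t^d:=\frac1{nM^2}\sum_{\ell,k}(S_t^\ell)^\T\Phi^d_{\ell k}S_{t-d}^k,\qquad Q_t:=\sum_{d=0}^tQ_t^d,\qquad
B(Q,x):=\sum_{a,b}Q_{ab}\nabla^2f_a(x)\nabla f_b(x).
\]
Note that $|Q_t^d|_1\le\delta_d$.

Call a pair (agent, position) a \emph{slot}. The bijections $\omega_t$ from slots to samples form a finite Markov chain. If $q>0$, it is a random walk on the permutations of the slots. It is irreducible because the graph is connected, and aperiodic because the identity step has positive probability. Its stationary law is uniform. If $q=0$, we restrict it to the initial partition, and the $\omega_t$ are i.i.d. Let $\zeta_k$ be the worst-case total variation distance to stationarity after $k$ steps, with $\zeta_k:=1$ for $k\le0$, and put
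\[
\Gamma:=\sum_{k\ge0}\zeta_k+\sum_{d\ge0}(d+1)^2\delta_d<\infty.
\]
Let $\bar Q^d$ be the stationary mean of $Q_t^d$, and let $\bar Q:=\sum_{d\ge0}\bar Q^d$.

We say that the run is \emph{$G$-bounded through epoch $t$} if all $\norm{\nabla f_a}$ are at most $G$ at the points $\bar x_s$ and $x_{i,s}^\ell$ with $s\le t$ and $\ell<M$. In the lemmas and their applications, $\cO(\cdot)$ denotes a bound that holds surely. Its constant depends only on $L,L_H,G$, on $\mu$ if \eqref{eq:step} is used, and polynomially on $\Gamma$.

\begin{lemma}\label{lem:exp}
If all gradients evaluated before $\x_t^\ell$ is formed have norm at most $G$, then
\begin{equation}\label{eq:cons}
\norm{x_{i,t}^\ell-\bar x_t}\le\Gamma G\eta_t .
\end{equation}
This bound does not require Assumption~\ref{as:H}. If the run is $G$-bounded through epoch $t$, then
\[
\bar x_{t+1}=\bar x_t-\eta_t\nabla f(\bar x_t)+\eta_t^2B(Q_t,\bar x_t)+\cO(\eta_t^3).
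\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

The next lemma identifies the two biases.

\begin{lemma}\label{lem:mean}
We have $B(\bar Q,x)=v\,\nabla^2f(x)\nabla f(x)-\nabla\cR(x)$, with $\cR$ as follows.
\begin{enumerate}[label=(\alph*)]
\item Let $q=0$ and use the plain order. Let $\hat f_i$ be the average cost of agent $i$, and let $\sigma_i^2$ be the variance of its $m$ gradients. Then
\begin{equation}\label{eq:R0}
\cR=\frac1{2n}\bigg[\sum_i\frac{D^0_{ii}}{m-1}\,\sigma_i^2-\sum_{i,j}D_{ij}\langle\nabla\hat f_i,\nabla\hat f_j\rangle\bigg],
\end{equation}
where $D^0:=m^{-2}\sum_{\ell,k}\Phi^0_{\ell k}\succeq0$ and $D:=m^{-2}\sum_{d,\ell,k}\Phi^d_{\ell k}-vJ\succeq0$, with $D\1=0$.
\item Let $q>0$. Then, for either order and either exchange rule,
\begin{equation}\label{eq:R1}
\cR=\frac{\beta}{2(N-1)}\,\sigma^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:mean}.\end{proof}

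The two terms in \eqref{eq:R0} have opposite signs, but with fixed data they are unrelated functions. Sample exchange turns both into multiples of $\sigma^2$.

The matrices $Q_t$ are correlated across epochs. We handle this by the Poisson equation technique of stochastic approximation \cite{bmp}. Let $\cF_t$ be generated by $\omega_0,\dots,\omega_{t-1}$, and define
\[
Z_t:=\sum_{s\ge t}\big(\E[Q_s|\cF_t]-\bar Q\big),\qquad
E_{t+1}:=\sum_{s\ge t}\big(\E[Q_s|\cF_{t+1}]-\E[Q_s|\cF_t]\big),\qquad
z_t:=\bar x_t+\eta_t^2B(Z_t,\bar x_t).
\]

\begin{lemma}\label{lem:z}
The series converge, $|Z_t|_1+|E_{t+1}|_1=\cO(1)$, and $\E[E_{t+1}|\cF_t]=0$. If the run is $G$-bounded through epoch $t$, then $z_s-\bar x_s=\cO(\eta_s^2)$ for $s\le t+1$, and
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\eta_t\nabla f(z_t)+\eta_t^2B(\bar Q+E_{t+1},\bar x_t)+\cO(\eta_t^3).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:z}.\end{proof}

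\subsection{Preliminary Results}

Now let Assumption~\ref{as:sc} hold, and let $x^*$ be the minimizer of $f$. Put $H:=\nabla^2f(x^*)$, $\sigma_*^2:=\sigma^2(x^*)$, and
\[
V:=\sup_t\E\norm{B(E_{t+1},x^*)}^2,
\]
which is finite by Lemma~\ref{lem:z}. The next two lemmas are needed only for the dependence on $N$.

\begin{lemma}\label{lem:bil}
Let $\omega$ be a uniform bijection from slots to samples. Let the matrices $\tilde H_a$ and the vectors $g_a$ each sum to zero, with $\norm{\tilde H_a}\le L$ and $\frac1N\sum_a\norm{g_a}^2=\sigma_*^2$. For every matrix $A$ indexed by slots,
\[
\E\Big\Vert\sum_{u,w}A_{uw}\tilde H_{\omega(u)}g_{\omega(w)}\Big\Vert^2\le cL^2\sigma_*^2\Big(\norm{A}_F+\sum_u|A_{uu}|\Big)^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:bil}.\end{proof}

\begin{lemma}\label{lem:V}
Use the redraw rule with $q=1/2$ and a uniformly random initial partition. Let $r$ satisfy \eqref{eq:r}, and choose $\gamma$ so that $\beta=0$. Then $\Gamma\le c\log^3(2n)$. Moreover, $V\le cL^2\sigma_*^2/N$ for the plain order and $V\le cL^2\sigma_*^2/N^2$ for the mirrored order.
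\end{lemma}
\begin{proof}See Appendix~\ref{app:V}.\end{proof}

\subsection{Main Results: Strongly-Convex Case}

Let $G_*:=\max_a\norm{\nabla f_a(x^*)}$, $R_0:=\max\{\norm{x_0-x^*},G_*/\mu\}$, and $G:=G_*+LR_0$.

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:W}--\ref{as:H} hold, and use the stepsizes \eqref{eq:step}. In either case of Lemma~\ref{lem:mean}, put $b_*:=-(H-\frac\mu3I)^{-1}\nabla\cR(x^*)$. Then, for all $T\ge1$,
\[
\E\norm{\bar x_T-x^*-\eta_Tb_*}^2\le\frac{cV}{\mu^4(T+K)^3}+\frac{C\,\Gamma^{c}}{(T+K)^4},
\]
where $C$ depends only on $\mu,L,L_H,G$. In particular, every balanced choice of the parameters gives $\E\norm{\bar x_T-x^*}^2=\cO(1/T^3)$.
\end{theorem}

\begin{proof}
Since $\alpha_t\le1/L$, we have $\norm{x-\alpha_t\nabla f_a(x)-x^*}\le(1-\alpha_t\mu)\norm{x-x^*}+\alpha_tG_*$. Hence gradient steps and convex combinations preserve the ball of radius $R_0$ around $x^*$, and the run is $G$-bounded through every epoch. We repeatedly use
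\begin{equation}\label{eq:prod}
\prod_{k=s}^{t-1}(1-\mu\eta_k)\le\Big(\frac{s+K}{t+K}\Big)^3 .
\end{equation}

By \eqref{eq:z}, $\norm{z_{t+1}-x^*}\le(1-\mu\eta_t)\norm{z_t-x^*}+\cO(\eta_t^2)$. With \eqref{eq:prod}, this shows that $z_t-x^*$ and $\bar x_t-x^*$ are $\cO(\eta_t)$. We may therefore linearize \eqref{eq:z} at $x^*$. By Lemma~\ref{lem:mean},
\[
z_{t+1}-x^*=(I-\eta_tH)(z_t-x^*)+\eta_t^2\big(B(E_{t+1},x^*)-\nabla\cR(x^*)\big)+\cO(\eta_t^3).
\]
Let $e_t:=z_t-x^*-\eta_tb_*$. Since $\eta_{t+1}=\eta_t-\frac\mu3\eta_t^2+\cO(\eta_t^3)$, the choice of $b_*$ gives
\[
e_{t+1}=(I-\eta_tH)e_t+\eta_t^2B(E_{t+1},x^*)+\cO(\eta_t^3).
\]
Unroll this recursion. By \eqref{eq:prod}, the initial value and the remainders contribute $\cO((T+K)^{-2})$ to $e_T$. The other terms are orthogonal martingale increments, and their sum has second moment at most
\[
V\sum_{s<T}\eta_s^4\Big(\frac{s+1+K}{T+K}\Big)^6\le\frac{cV}{\mu^4(T+K)^3}.
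\]
Finally, $z_T-\bar x_T=\cO(\eta_T^2)$. In the balanced case $\cR=0$ by \eqref{eq:R1}, so $b_*=0$.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{as:W}--\ref{as:H} hold, and use the stepsizes \eqref{eq:step} and the parameters of Lemma~\ref{lem:V}. Then, for all $T\ge1$,
\[
\E\norm{\bar x_T-x^*}^2\le\frac{cL^2\sigma_*^2}{\mu^4N^{k}T^3}+\frac{C\log^c(2n)}{T^4},
\]
where $k=1$ for the plain order and $k=2$ for the mirrored order. The constant $C$ depends only on $\mu,L,L_H,G$.
\end{theorem}
\begin{proof}Insert Lemma~\ref{lem:V} into Theorem~\ref{thm:sc}.\end{proof}

\begin{remark}
Theorem~\ref{thm:sc} gives $T^2\,\E\norm{\bar x_T-x^*}^2\to9\norm{b_*}^2/\mu^2$. Thus, if $q>0$ and $\nabla\sigma^2(x^*)\ne0$, balance is necessary as well as sufficient for a rate better than $1/T^2$ with these stepsizes. The limit is proportional to $\beta^2$, so approximate balance already reduces it. Exact averaging at every step ($W=J$, $\gamma=1$, $r=M$) is never balanced, since then $\beta\ge1/8$.
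\end{remark}

\begin{remark}
The improvement concerns high accuracy. For fixed $\mu,L,L_H,G$, the bound of Theorem~\ref{thm:explicit} falls below the one-machine barrier $1/(NT)^2$ once $T$ exceeds a constant times $N\log^c(2n)$. The theorems describe the average iterate. By \eqref{eq:cons}, every agent obtains the same bounds after $\cO(\log(nT)/(1-\rho_w))$ final gossip rounds with $W$.
\end{remark}

\section{Convergence Analysis: Nonconvex Case}\label{sec:nc}

Let $\underline f:=\frac1N\sum_a\inf f_a$, and fix $\Delta\ge f(x_0)-\underline f$. We use a constant $\eta_t=\eta$ and the stopping time
\[
\tau:=\min\big\{T,\ \inf\{t:f(\bar x_t)-\underline f>\Delta+3\}\big\}.
\]
In this section, $C$ denotes constants that depend only on $L,L_H,N,\Gamma,\Delta$.

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:desc}
Let Assumptions~\ref{as:W}, \ref{as:H}, and \ref{as:nc} hold, and let Algorithm~\ref{alg} be balanced. If $\eta\le1/C$, then for $t<\tau$ the run is $C$-bounded through epoch $t$, and
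\[
f(z_{t+1})\le f(z_t)-\frac\eta2\norm{\nabla f(z_t)}^2+\eta^2\langle\nabla f(z_t),B(E_{t+1},\bar x_t)\rangle+C\eta^4 .
\]
\end{lemma}

\begin{proof}
For $t<\tau$, smoothness gives $\norm{\nabla f_a(\bar x_t)}^2\le2L(f_a(\bar x_t)-\inf f_a)\le2LN(\Delta+3)$. Put $G:=1+\sqrt{2LN(\Delta+3)}$, and let $L\Gamma G\eta\le1$. Induction over the steps, using \eqref{eq:cons}, shows that the run is $G$-bounded through epoch $t$. Hence \eqref{eq:z} applies.

Write $g:=\nabla f(z_t)$. Since $\cR=0$, Lemma~\ref{lem:mean} gives $\norm{B(\bar Q,\bar x_t)}\le L\norm g+C\eta^2$. The descent inequality for $f$ now yields
\[
f(z_{t+1})\le f(z_t)-\eta\norm g^2+\eta^2\langle g,B(E_{t+1},\bar x_t)\rangle+C\big(\eta^2\norm g^2+\eta^3\norm g+\eta^4\big).
\]
Use $2\eta^3\norm g\le\eta^2\norm g^2+\eta^4$ and take $\eta$ small.
\end{proof}

\subsection{Main Results: Nonconvex Case}

\begin{theorem}\label{thm:nc}
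Let Assumptions~\ref{as:W}, \ref{as:H}, and \ref{as:nc} hold, and let Algorithm~\ref{alg} be balanced. There is $\bar\eta>0$, depending only on $L,L_H,N,\Gamma,\Delta$, such that $\eta=\bar\eta T^{-1/4}$ gives
\begin{equation}\label{eq:nc}
\frac1T\sum_{t<T}\E\min\{1,\norm{\nabla f(\bar x_t)}^2\}\le\frac{C}{T^{3/4}} .
\end{equation}
Consequently, $\E\min_{t<T}\norm{\nabla f(\bar x_t)}^2\le C/T^{3/4}$.
\end{theorem}

\begin{proof}
Let $Y:=\eta^2\sum_{t<\tau}\langle\nabla f(z_t),B(E_{t+1},\bar x_t)\rangle$. This is a stopped martingale, so $\E Y=0$. By Lemma~\ref{lem:z}, $|f(z_s)-f(\bar x_s)|\le C\eta^2$ for $s\le\tau$. Sum Lemma~\ref{lem:desc} over $t<\tau$, and choose $\bar\eta$ so that the errors $C\eta^2+C\eta^4T$ total at most $1$. We obtain
\begin{equation}\label{eq:sum}
f(\bar x_\tau)-\underline f+\frac\eta2\sum_{t<\tau}\norm{\nabla f(z_t)}^2\le\Delta+1+Y .
\end{equation}
Taking expectations gives $\E\sum_{t<\tau}\norm{\nabla f(z_t)}^2\le C/\eta$. By orthogonality of the increments, $\E Y^2\le C\eta^3$. If $\tau<T$, then \eqref{eq:sum} forces $Y\ge2$, so $\PP(\tau<T)\le C\eta^3$.

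For $t<\tau$ we have $\norm{\nabla f(\bar x_t)}^2\le2\norm{\nabla f(z_t)}^2+C\eta^4$. The left side of \eqref{eq:nc} is therefore at most $C(\eta^3+1/(\eta T))$, which proves \eqref{eq:nc}. The last claim follows because the minimum over $t$ never exceeds $\norm{\nabla f(x_0)}^2\le2L\Delta$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let C-RR denote the centralized benchmark \cite[Algorithm 2]{drr}, in which the agents share one permutation and average exactly at every step. The instances below are related to those of \cite{safran,rajput}. Parts (a) and (c) allow arbitrary deterministic stepsizes $\alpha_t\in[0,1/L]$, which may depend on $T$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:W} hold, and use the plain order with any $r$ and $\gamma$. Below, $c_1,C_1>0$ depend only on $n$ and $m$.
\begin{enumerate}[label=(\alph*)]
\item Consider Algorithm~\ref{alg} with $q=0$, Algorithm~\ref{alg} with the redraw rule and $q=1$, or C-RR. There is a quadratic instance with $\mu=1/2$ and $L=3/2$ on which $\E\norm{\bar x_T-x^*}^2\ge c_1/T^2$ for all stepsizes and all $T\ge1$.
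\item For the same three methods and each $T$, there is a quadratic instance with $L=\Delta=3/2$ on which the left side of \eqref{eq:nc} is at least $c_1/T^{2/3}$ for every constant stepsize $\alpha\in[0,1/L]$.
\item There is a quadratic instance with $\mu=L=1$ and $\sigma_*\le1$ on which, for both exchange rules, all $q$, and all stepsizes, $\E\norm{\bar x_T-x^*}^2\ge(C_1+cN^{1/3}T)^{-3}$.
\item There is an instance satisfying Assumption~\ref{as:sc}, but not Assumption~\ref{as:H}, on which the stepsizes \eqref{eq:step} give $\limsup_TT^2\,\E\norm{\bar x_T-x^*}^2>0$ for both exchange rules and all $q$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The best exponent is therefore discontinuous in $q$. Under \eqref{eq:r}, it equals $2$ when no samples move, and it equals $3$ for every positive swap probability.

\section{Conclusions}\label{sec:concl}

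The consensus error of D-RR can be used to remove the bias of reshuffling. With occasional sample exchange and one data-independent tuning condition, D-RR converges at a higher order than centralized RR for both strongly convex and nonconvex costs. The method requires that samples may move, so it does not apply when the local data must remain strictly private. We have not determined the sharp dependence on $N$ under the swap rule, or whether the bound for the mirrored order is optimal.

\appendices

\section{Proofs for the Strongly-Convex Case}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

Unrolling the update from the common initial point gives
\begin{equation}\label{eq:unroll}
\x_t^\ell-\1\bar x_t^\T=-\frac1M\sum_{d=0}^t\sum_{k=0}^{M-1}\eta_{t-d}\,\Phi^d_{\ell k}\nabla F_{t-d}^k .
\end{equation}
Since $\eta_{t-d}\le(d+1)\eta_t$ and $\norm{\Phi^d_{\ell k}}_\infty\le\delta_d$, we get \eqref{eq:cons}.

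Now let the run be $G$-bounded through epoch $t$. Then $\norm{\bar x_{s+1}-\bar x_s}\le G\eta_s$ for $s\le t$, so $\norm{x_{j,t-d}^k-\bar x_t}=\cO((d+1)^2\eta_t)$. Also $\eta_{t-d}-\eta_t=\cO((d+1)^2\eta_t^2)$. Replace each vector $\eta_{t-d}\nabla f_b(x_{j,t-d}^k)$ in \eqref{eq:unroll} by $\eta_t\nabla f_b(\bar x_t)$. Because $\sum_d(d+1)^2\delta_d\le\Gamma$, this yields
\[
x_{i,t}^\ell-\bar x_t=-\frac{\eta_t}M\sum_{d,k,b}(\Phi^d_{\ell k}S_{t-d}^k)_{ib}\nabla f_b(\bar x_t)+\cO(\eta_t^2).
\]
By Assumption~\ref{as:H} and \eqref{eq:cons},
\[
\nabla f_a(x_{i,t}^\ell)=\nabla f_a(\bar x_t)+\nabla^2f_a(\bar x_t)(x_{i,t}^\ell-\bar x_t)+\cO(\eta_t^2).
\]
Substitute both expansions into $\bar x_{t+1}=\bar x_t-\frac{\eta_t}{nM}\sum_{i,\ell}\nabla f_{\omega_t(i,\phi(\ell))}(x_{i,t}^\ell)$. All samples are used equally often, so the first-order term is $-\eta_t\nabla f(\bar x_t)$. The second-order term is $\eta_t^2B(Q_t,\bar x_t)$ by the definition of $Q_t$. \hfill$\square$

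\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

We use the identity
\begin{equation}\label{eq:cov}
\frac1N\sum_a\nabla^2f_a\nabla f_a-\nabla^2f\,\nabla f=\frac12\nabla\sigma^2
\end{equation}
and its analogue for each local dataset.

(a) Let $a=\omega_t(i,\ell)$ and $b=\omega_{t-d}(j,k)$. If $d\ge1$ or $i\ne j$, these samples are independent, and $\E[\nabla^2f_a\nabla f_b]=\nabla^2\hat f_i\nabla\hat f_j$. If $d=0$, $i=j$, and $k<\ell$, they form a uniform pair of distinct local samples, and
\[
\E[\nabla^2f_a\nabla f_b]=\nabla^2\hat f_i\nabla\hat f_i-\frac{\nabla\sigma_i^2}{2(m-1)} .
\]
Therefore
\[
B(\bar Q,\cdot)=\frac1n\sum_{i,j}(vJ+D)_{ij}\nabla^2\hat f_i\nabla\hat f_j-\frac1{2n}\sum_i\frac{D^0_{ii}}{m-1}\nabla\sigma_i^2 .
\]
The matrix $D$ is a nonnegative combination of matrices $W_\gamma^s-J$. Hence it is symmetric and positive semidefinite with $D\1=0$, and \eqref{eq:R0} follows.

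(b) The stationary chain is invariant under relabeling the samples. Hence $\bar Q$ is a linear combination of the $N\times N$ matrices $I$ and $\1\1^\T$, and it is determined by its trace and the sum of its entries.

The entries of $Q_t^0$ sum to $v$. For $d\ge1$, those of $Q_t^d$ sum to zero. For the trace, note that
\[
\tr\big((S_t^\ell)^\T\Phi^d_{\ell k}S_{t-d}^k\big)=\sum_{i,j}(\Phi^d_{\ell k})_{ij}\,\mathbb I\{\omega_t(i,\phi(\ell))=\omega_{t-d}(j,\phi(k))\}.
\]
For $d\ge1$, this event has probability $(P^d)_{ji}/m$. By \eqref{eq:eig},
\[
N\tr\bar Q^d=\sum_{j\ge2}\theta_j^d\lambda_j^{(d-1)r+1}\Lambda_j^2 .
\]
For $d=0$ and $k<\ell$, the event occurs only in the mirrored order, and exactly when $i=j$ and $\ell=M-1-k$. In that order,
\begin{equation}\label{eq:diag0}
\sum_{k<m}\tr\Phi^0_{M-1-k,k}=h\sum_{k<r/2}\tr W_\gamma^{2k+1}=2M\psi_0 .
\end{equation}
Thus $N\tr\bar Q^0=\psi_0$ for both orders. Summing over $d$ gives $N\tr\bar Q=v-\beta$, and so
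\[
\bar Q=\frac v{N^2}\1\1^\T-\frac{\beta}{N(N-1)}\Big(I-\frac{\1\1^\T}N\Big).
\]
Together with \eqref{eq:cov}, this proves \eqref{eq:R1}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:z}}\label{app:z}

Set $Q_s^d:=0$ for $d>s$. For $d\le s$, the matrix $Q_s^d$ is a fixed function of $(\omega_{s-d},\omega_s)$. By the Markov property,
\[
\big|\E[Q_s^d|\cF_t]-\bar Q^d\big|_1\le2\delta_d\,\zeta_{s-d-t}.
\]
Summing over $s\ge t$ and $d\ge0$ gives $|Z_t|_1\le2\sum_d\delta_d(d+\Gamma)\le4\Gamma^2$. Since $Q_t$ is $\cF_{t+1}$-measurable,
\begin{equation}\label{eq:poisson}
Q_t+Z_{t+1}-Z_t=\bar Q+E_{t+1}.
\end{equation}
Hence $|E_{t+1}|_1=\cO(1)$, and $\E[E_{t+1}|\cF_t]=0$ by the tower property.

If all gradients at $x$ have norm at most $G$, then for every $y$,
\[
\norm{B(Q,x)}\le LG|Q|_1,\qquad\norm{B(Q,y)-B(Q,x)}\le(L_HG+L^2)|Q|_1\norm{y-x}.
\]
These bounds give $z_s-\bar x_s=\cO(\eta_s^2)$ for $s\le t+1$, as well as
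\[
\eta_{t+1}^2B(Z_{t+1},\bar x_{t+1})=\eta_t^2B(Z_{t+1},\bar x_t)+\cO(\eta_t^3).
\]
Add this to the expansion in Lemma~\ref{lem:exp}. Then \eqref{eq:z} follows from \eqref{eq:poisson} and $\nabla f(\bar x_t)=\nabla f(z_t)+\cO(\eta_t^2)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:bil}}\label{app:bil}

The left side equals $\sum A_{uw}A_{u'w'}\,\kappa(u,w,u',w')$, where
\[
\kappa(u,w,u',w'):=\E\langle\tilde H_{\omega(u)}g_{\omega(w)},\tilde H_{\omega(u')}g_{\omega(w')}\rangle .
\]
By Cauchy--Schwarz, $|\kappa|\le L^2\sigma_*^2$.

Call an index \emph{lone} if it occurs exactly once in $(u,w,u',w')$. Given a lone index, condition on the samples at the other $j\le3$ distinct indices. By the zero-sum property, its factor has conditional mean $-1/(N-j)$ times the sum of the same factor over those $j$ samples. This expresses $\kappa$ as $-1/(N-j)$ times a sum of $j$ values of $\kappa$, each with at most two fewer lone indices. Since $N\ge4$, repeating the step gives $|\kappa|\le cL^2\sigma_*^2N^{-\lceil e/2\rceil}$ for tuples with $e$ lone indices.

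Put $F:=\norm A_F$ and $F':=\sum_u|A_{uu}|$, so that $|A|_1\le NF$. By Cauchy--Schwarz, the sum of $|A_{uw}A_{u'w'}|$ over each class of tuples is bounded as follows.
\begin{itemize}
\item For $e=0$, it is at most $F'^2+2F^2$.
\item For $e\in\{1,2\}$, one factor is diagonal or the two factors share an index. The sum is at most $2NFF'+4NF^2$.
\item For $e=4$, it is at most $N^2F^2$.
\end{itemize}
The case $e=3$ cannot occur. Combining these bounds proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}

\textbf{Step 1: Consequences of balance.} For $d\ge1$, let $\psi_d:=M^{-2}\sum_{\ell,k}\tr\Phi^d_{\ell k}$. Since $\theta_j=1/2$, \eqref{eq:eig} shows that $\beta=0$ means
\[
\psi_0+\sum_{d\ge1}2^{-d}\psi_d=v<\tfrac12 .
\]
Thus $\psi_0\le1/2$ and $\psi_1\le1$. The term $j=2$ of \eqref{eq:beta}, together with \eqref{eq:amgm}, gives $\lambda_2^r/(2-\lambda_2^r)\le1/2$, that is, $\lambda_2^r\le2/3$. It follows that $\psi_d\le(2/3)^{d-1}$ and $\delta_d\le\min\{2,\sqrt n(2/3)^{d-1}\}$. Also $\zeta_k\le2^{-k}$. Hence $\Gamma\le c\log^3(2n)$.

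\textbf{Step 2: Reduction to one lag.} The chain is stationary. Let $\xi_s^d:=B(Q_s^d,x^*)$ for $s\ge d$, and let $\nu_d^2:=\E\norm{\xi_s^d}^2$.

Suppose that $k:=s-d-t>0$. Whether a redraw occurs in epochs $t+1,\dots,s-d$ is independent of $\cF_{t+1}$ and does not change the law of $\xi_s^d$. If one occurs, $\xi_s^d$ is independent of $\cF_{t+1}$. None occurs with probability $2^{-k}$. By Jensen's inequality, $\E[\xi_s^d|\cF_{t+1}]-\E\xi_s^d$ therefore has root mean square at most $2^{-k}\nu_d$. For $k\le0$, the bound $\nu_d$ holds. The same bounds apply to $\E[\xi_s^d|\cF_{t+1}]-\E[\xi_s^d|\cF_t]$, which is an orthogonal projection of that variable. Summing over $s\ge t$ and $d$ gives
\begin{equation}\label{eq:Vsum}
\sqrt V\le\sum_{d\ge0}(d+2)\nu_d .
\end{equation}

To estimate $\nu_d$, write $g_a:=\nabla f_a(x^*)$ and $\nabla^2f_a(x^*)=H+\tilde H_a$. Then $\norm{\tilde H_a}\le L$ and
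\[
\xi_s^d=\frac1{nM^2}\sum_{u,w}A_{uw}\big(H+\tilde H_{\omega_s(u)}\big)g_{\omega_{s-d}(w)},\qquad
A_{(i,\ell'),(j,k')}:=\sum_{\phi(\ell)=\ell',\ \phi(k)=k'}(\Phi^d_{\ell k})_{ij}.
\]
Since $0\preceq\Phi^d_{\ell k}\preceq I$, we have $\norm A_F^2\le4\sum_{\ell,k}\tr\Phi^d_{\ell k}$.

Let $y_w:=\sum_uA_{uw}$ be the column sums, with mean $\bar y$. The part of the sum involving $H$ is $H\sum_wy_wg_{\omega_{s-d}(w)}$. By the variance formula for sampling without replacement, its second moment is at most
\begin{equation}\label{eq:lin}
\frac N{N-1}L^2\sigma_*^2\sum_w(y_w-\bar y)^2 .
\end{equation}

\textbf{Step 3: Lags $d\ge1$.} Here $y=0$ and $\norm A_F^2\le4M^2\psi_d$. We have $\omega_{s-d}=\omega_s\circ\pi$, where $\pi$ is a permutation of the slots independent of $\omega_s$. Condition on whether a redraw occurred between the two epochs. If it did, $\pi$ is uniform. Otherwise, $\pi$ is uniform among the permutations that preserve each agent.

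Given $\pi$, Lemma~\ref{lem:bil} applies with diagonal sum $F':=\sum_w|A_{\pi(w),w}|$. In the first case, $\E F'=|A|_1/N\le\norm A_F$. In the second case, $\E F'=M^2\psi_d/m\le2M\psi_d$, because the diagonal entries of $\Phi^d_{\ell k}$ are nonnegative. In both cases, for $w\ne w'$,
\[
\PP(\pi(w)=u,\ \pi(w')=u')\le2\,\PP(\pi(w)=u)\,\PP(\pi(w')=u').
\]
Thus $\E F'^2\le\norm A_F^2+2(\E F')^2\le cM^2\psi_d$. We conclude that $\nu_d^2\le cL^2\sigma_*^2(2/3)^{d-1}/N^2$.

\textbf{Step 4: Lag $0$.} For the plain order, $A$ has zero diagonal, $\norm A_F^2\le4nm^2$, and $0\le y_w\le m$. Lemma~\ref{lem:bil} and \eqref{eq:lin} give $\nu_0^2\le cL^2\sigma_*^2/N$.

For the mirrored order, $y_{(j,k)}=(M-1-k)+k$ is constant, so \eqref{eq:lin} vanishes. By \eqref{eq:diag0}, the diagonal sum is $2M\psi_0\le M$. Since $\tr W_\gamma^s$ is nonincreasing in $s$ and $r\ge n$,
\[
\sum_{\ell,k}\tr\Phi^0_{\ell k}\le Mh\Big(n+\sum_{s=1}^{r-1}\tr W_\gamma^s\Big)\le Mh(n+4r\psi_0)\le3M^2 .
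\]
Lemma~\ref{lem:bil} gives $\nu_0^2\le cL^2\sigma_*^2/N^2$. Inserting Steps 3 and 4 into \eqref{eq:Vsum} completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Part (a).} Give every agent the scalar costs $\frac12\vartheta_kx^2-x$, $k=1,\dots,m$, where $\vartheta_1=1/2$, $\vartheta_2=3/2$, and all other $\vartheta_k$ equal $1$. Then $x^*=1$. Start at $x_0=0$. For stepsizes at most $2/3$, all iterates stay in $[0,2]$. For the three methods considered, $\omega_t$ is independent of $\x_t^0$.

Fix $t$ and write $\alpha=\alpha_t$. Define a backward random walk by setting $i_m=i$ and drawing $i_\ell$ from row $i_{\ell+1}$ of $W^{(\ell)}$. Let $X_\ell:=1-\alpha\vartheta\ge0$, where $\vartheta$ is the curvature of the sample $\omega_t(i_\ell,\ell)$. Then $x_{i,t+1}^0$ is the mean, over the walk, of
\[
x_{i_0,t}^0\prod_{\ell=0}^{m-1}X_\ell+\alpha\sum_{k=0}^{m-1}\prod_{\ell=k+1}^{m-1}X_\ell .
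\]
Given the walk, the factors are sampled without replacement from a list with mean $1-\alpha$. This happens independently at each agent or, after a redraw, jointly from all $N$ samples. Let $\epsilon_k$ be the expected product of $k$ such draws. Maclaurin's inequalities give $\epsilon_k\le(1-\alpha)^k$, and $\epsilon_k\le\epsilon_2(1-\alpha)^{k-2}$ for $k\ge2$. The curvatures have variance $1/(2m)$, so
\[
\epsilon_2\le(1-\alpha)^2-\frac{\alpha^2}{2m(N-1)} .
\]
Since $W^{(0)}\succeq J$, we have $i_0=i_1$ with probability at least $1/n$. Hence the full product has mean at most $(1-\alpha)^m-c_2\alpha^2$, for some $c_2\in(0,3^{-m}]$ depending only on $n$ and $m$. On this instance C-RR is RR with one agent, and the same argument applies with a constant walk.

Put $u_t:=1-\max_i\E x_{i,t}^0\le1$, so that $u_0=1$. The estimates above give
\begin{equation}\label{eq:u}
u_{t+1}\ge(1-\alpha)^mu_t+c_2\alpha^2(1-u_t).
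\end{equation}
In particular $u_{t+1}\ge3^{-m}u_t>0$, and
\[
u_{t+1}\ge u_t-(m+1)\alpha u_t+c_2\alpha^2\ge u_t-\frac{(m+1)^2}{4c_2}u_t^2 .
\]
Therefore $1/u_{t+1}-1/u_t\le3^m(m+1)^2/(4c_2)$. Since $\E(\bar x_T-1)^2\ge u_T^2$, part (a) follows.

\textbf{Part (b).} Add a second coordinate $y$ to the previous instance. Add $\frac\delta2y^2$ to every cost, with $\delta=T^{-2/3}$, and start at $y_0=\delta^{-1/2}$. Then $f(x_0)-\underline f\le3/2$.

If $\alpha\le T^{-1/3}/(2m)$, the squared gradient in the second coordinate is $\delta(1-\alpha\delta)^{2mt}\ge\delta/4$ for all $t<T$. For larger $\alpha$ we use the first coordinate. The right side of \eqref{eq:u} is nondecreasing in $u_t$, and induction gives $u_t\ge c_2\alpha/(m+1)$. The squared gradient in this coordinate is at most $1$ and has mean at least $u_t^2\ge c_1T^{-2/3}$.

\textbf{Part (c).} In $\R^N$, let $f_a(x)=\frac12\norm x^2+\langle\mathbf e_a-\1/N,x\rangle$, where $\mathbf e_a$ is the $a$th unit vector, and let $\norm{x_0}=1$. Then $x^*=0$. Write $\alpha=\alpha_t$, $\eta=m\alpha$, and $y_\ell:=(1-\alpha)^{m-1-\ell}$, with mean $\bar y$. If $\ell(a)$ is the position of sample $a$ in epoch $t$, then
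\[
\bar x_{t+1}=(1-\alpha)^m\bar x_t-\frac\alpha n\sum_a(y_{\ell(a)}-\bar y)\mathbf e_a .
\]
Given the past, each $\ell(a)$ is uniform. So $V_t:=\E\norm{\bar x_t}^2$ satisfies
\[
V_{t+1}=(1-\alpha)^{2m}V_t+\frac{\alpha^2}n\sum_\ell(y_\ell-\bar y)^2 .
\]
For $\alpha\in[1/m,1]$, the last term is positive and continuous in $\alpha$. Hence $V_{t+1}^{-1/3}\le C_1$ for some $C_1\ge1$.

For $\alpha\le1/m$, consecutive $y_\ell$ differ by at least $\alpha/4$, so the last term is at least $\eta^4/(256N)$. In this case $V_{t+1}\ge V_t/16$ and
\[
V_{t+1}\ge(1-2\eta)V_t+\frac{\eta^4}{256N}\ge V_t-8N^{1/3}V_t^{4/3}.
\]
The mean value theorem gives $V_{t+1}^{-1/3}\le V_t^{-1/3}+cN^{1/3}$. Combining the two cases by induction yields $V_T^{-1/3}\le C_1+cN^{1/3}T$.

\textbf{Part (d).} Let $f_a(x)=\frac12x^2+\frac12(x_+)^2+g_ax$, where $x_+:=\max\{x,0\}$ and the $g_a$ are distinct numbers with sum zero. Then $x^*=0$. By \eqref{eq:cons}, $\bar x_{t+1}=\bar x_t-\eta_tf'(\bar x_t)+\cO(\eta_t^2)$. As in the proof of Theorem~\ref{thm:sc}, all iterates in epoch $t$ are therefore $\cO(1/t)$.

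It follows that $\bar x_t^\ell=\bar x_t-\alpha_tY_t^\ell+\cO(t^{-2})$, where $Y_t^\ell:=\frac1n\sum_i\sum_{k<\ell}g_{\omega_t(i,k)}$ has mean zero. For each of the finitely many partitions, $Y_t^1$ is centered and nonconstant, so $\E(-Y_t^1)_+\ge c_3>0$. By convexity of $x\mapsto x_+$,
\[
\bar x_{t+1}\le\bar x_t-\alpha_t\sum_{\ell<m}\bar x_t^\ell-\alpha_t(\bar x_t^1)_+ .
\]
Taking expectations gives
\[
\E\bar x_{t+1}\le\E\bar x_t-c_3\alpha_t^2+(m+1)\alpha_t\E|\bar x_t|+\cO(t^{-3}).
\]
Suppose that $\E|\bar x_t|=o(1/t)$. Summing from $t$ to infinity gives $0\le o(1/t)-c_3\sum_{s\ge t}\alpha_s^2$. This is impossible, because the last sum is of order $1/t$. \hfill$\square$

\end{document}
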